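# Coefficient-free convergence of Newton-like methods for monotone systems and $M$-matrix algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x=f(x)$ be a system of $N$ equations whose right-hand sides are polynomials or power series with nonnegative coefficients. Suppose that it has a minimal nonnegative solution $s>0$ at which $f'$ is finite. For $0<\varepsilon\le 1/2$, call a vector $\varepsilon$-accurate if it lies between $s$ and the minimal solution of $x=(1-\varepsilon)f(x)$. Its error in each component is then no larger than the effect of a relative change $\varepsilon$ in the data. We prove that Newton's method, started at zero, is $\varepsilon$-accurate after at most $N+\log_2(1/\varepsilon)+\log_2\ln(1/\varepsilon)+2$ iterations. This holds for all coefficients and all degrees, critical systems included, and the order $N+\log(1/\varepsilon)$ is optimal. Newton's method may need $N$ matrix factorizations, whereas the Newton–Shamanskii method with $N$ steps per Jacobian needs only $O(1+\log(1/\varepsilon)/\log(N+1))$. For polynomial systems, a slightly damped iteration has the same guarantee in floating-point arithmetic without overflow or underflow, provided that $\varepsilon$ exceeds the unit roundoff by a factor polynomial in the size, the degree and the number of steps. For an $M$-matrix algebraic Riccati equation with an $m\times n$ solution, $O(\log((m+n)/\varepsilon))$ exact Newton iterations suffice, independently of the entries.

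**Keywords** Monotone polynomial system · Algebraic Riccati equation · $M$-matrix · Minimal nonnegative solution · Newton–Shamanskii method · Componentwise backward error

**Mathematics Subject Classification** 65H10 · 15A24 · 65G50 · 65Y20

## 1 Introduction

We study the system of $N$ equations in $N$ unknowns

$$x=f(x), \tag{1}$$

where each component of $f$ is a power series with nonnegative coefficients. Such a system is called *monotone*. Inequalities between vectors or matrices are entrywise, $x_+$ is the positive part of $x$, and $\rho(\cdot)$ is the spectral radius.

We assume that (1) has a nonnegative solution. The iteration $x\mapsto f(x)$ started at zero then increases to the minimal nonnegative solution $s$, and $s\le w$ whenever $w\ge0$ and $f(w)\le w$. We assume that $f'(s)$ is finite, which is automatic for polynomials. Except in Section 5, we also assume that the unknowns that vanish at $s$ have been deleted, so that $s>0$. The matrix $I-f'(s)$ may be reducible and singular.

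Monotone systems describe branching processes, structured Markov chains, stochastic grammars, recursive Markov chains and combinatorial generating functions [4, 6, 16, 17]. Our motivating example is the Riccati equation

$$XCX-XD-AX+B=0,\qquad X\in\mathbb R^{m\times n}, \tag{2}$$

in the case where

$$K=\begin{bmatrix}D&-C\\-B&A\end{bmatrix} \tag{3}$$

is a nonsingular $M$-matrix or an irreducible singular $M$-matrix. We then call (2) an MARE. The operator $\mathcal L(X)=AX+XD$ has a nonnegative inverse, so (2) is the system (1) with $f(X)=\mathcal L^{-1}(B+XCX)$. The following facts can be found in [2, 8].

**Theorem 1** *An MARE has a minimal nonnegative solution $S$. When $K$ is nonsingular, both $A-SC$ and $D-CS$ are nonsingular $M$-matrices.*

Guo [9] proved that Newton's method for an MARE still converges monotonically when old Jacobians are reused, and he used local efficiency indices to decide how often to reuse them. In his experiments the iteration counts did not grow when some entries of $K$ were increased to $10^8$, although the count for the doubling algorithm did. This raises two questions. Can the number of iterations be bounded without any reference to the coefficients? How many of the iterations need a new factorization?

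The global bounds that we know of for monotone polynomial systems depend on the coefficients. Esparza, Kiefer and Luttenberger [4], building on [6], proved linear convergence after a threshold. For strongly connected systems they bounded the threshold in terms of the bit length of the data. They also gave systems for which each correct bit costs $2^{N-1}$ iterations. Stewart, Etessami and Yannakakis [18] obtained a bound for a decomposed Newton method on general systems, polynomial in the bit length and exponential in $N$. For branching processes a bound linear in the bit length is known [5]. All of these results concern the forward error, and approximating $s$ in that sense is PosSLP-hard in general [6].

For the forward error of Newton's method no coefficient-free bound exists (Example 2). We ask instead for the accuracy that the data warrant. Let $s(t)$ be the minimal nonnegative solution of $x=tf(x)$. It exists at least for $0\le t\le1$. We say that $x$ is *$\varepsilon$-accurate* if

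$$s(1-\varepsilon)\le x\le s. \tag{4}$$

No component of the error then exceeds the change caused by multiplying all coefficients by $1-\varepsilon$. For $0<\varepsilon\le1/2$ we prove the following.

- In the worst case over all monotone systems, Newton's method needs $\Theta(N+\log(1/\varepsilon))$ iterations to reach (4). The upper bound involves neither the coefficients nor the degree.
- The Newton–Shamanskii method reaches (4) with $O(1+\log(1/\varepsilon)/\log(N+1))$ factorizations. If $f$ is evaluated in $O(N^2)$ operations and $1/\varepsilon$ is polynomial in $N$, the total cost is $O(N^3)$, the order of one Gaussian elimination.
- For polynomial systems, (4) can be reached in floating-point arithmetic with a precision that does not depend on the coefficients, and hence in polynomial time on a Turing machine.
- For an MARE the term $N=mn$ can be replaced by $O(\log(m+n))$.

Several earlier ideas enter the proofs. Measuring Newton errors against a vector $d$ with $f'(s)d\le d$ is the cone vector technique of [4, 5]. That a Newton step doubles the number of correct terms of a power series is classical; see [16] for monotone systems. The term $N$ has an algebraic counterpart: over commutative idempotent semirings Newton's method terminates [13], and it does so within $N$ steps [3]; see also [14]. Our main step shows that, over the real numbers, the components overtake $s(1-\varepsilon)$ one after another, each within a bounded number of steps. It is similar in spirit to the variable-fixing argument of Tardos [19].

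## 2 Newton-like methods

The components of $f$ and the entries of $f'$ are increasing and convex along nonnegative directions. In particular,

$$f'(x)(y-x)\le f(y)-f(x)\le f'(y)(y-x),\qquad 0\le x\le y. \tag{5}$$

We use the Perron–Frobenius theory freely [1]. For $M\ge0$ we have $\rho(M)<1$ if and only if $Mv<v$ for some $v>0$, and in that case $(I-M)^{-1}\ge0$.

**Lemma 1**

(a) *There are vectors $c_j\ge0$ such that $s(t)=\sum_{j\ge1}c_jt^j$ for every $t\ge0$ for which $s(t)$ exists. The identity $s(t)=tf(s(t))$ also holds for formal power series.*

(b) *We have $\rho(f'(s(t)))<1$ for $0\le t<1$, and $\rho(f'(s))\le1$.*

*Proof* Let $w_0(t)=0$ and $w_{k+1}(t)=tf(w_k(t))$. These are power series in $t$ with nonnegative coefficients. The coefficients increase with $k$, and those of degree at most $k$ do not change after step $k$. For fixed $t$ the values $w_k(t)$ increase to $s(t)$. So (a) follows by monotone convergence.

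For $0<t<1$, part (a) shows that $y=s(t)$ satisfies $0<y<s$. By (5),
$$f'(y)(s-y)\le s-y/t<s-y .$$
Hence $\rho(f'(0))\le\rho(f'(y))<1$. Letting $t\to1$ completes the proof. $\square$

As in [9], we allow each step to use the Jacobian at any earlier iterate:

$$x_{i+1}=x_i+(I-f'(x_{k_i}))^{-1}(f(x_i)-x_i),\qquad 0\le k_i\le i. \tag{6}$$

Newton's method has $k_i=i$. One *iteration* of the Newton–Shamanskii method with parameter $r\ge0$ consists of $r+1$ *steps* (6), all using the Jacobian at the point where the iteration began. We add a final phase to this method.

**Algorithm 1** Let integers $r\ge0$ and $k\ge0$ be given.

1. Perform $k$ Newton–Shamanskii iterations with parameter $r$.
2. Evaluate the Jacobian at the current point and perform $N$ steps (6) with it.

The algorithm uses $k+1$ factorizations and $T=k(r+1)+N$ steps. For $r=N-1$ it consists of exactly $k+1$ Newton–Shamanskii iterations.

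Call $x$ *admissible* if $0\le x\le s$, $x\le f(x)$ and $\rho(f'(x))<1$. Zero is admissible by Lemma 1. The next lemma is known for Newton's method on polynomial systems [4], and for reused Jacobians in special cases [9, 10]. We prove it in the generality needed here.

**Lemma 2** *If $x_0$ is admissible, then the sequence (6) is well defined and increasing, and all its terms are admissible.*

*Proof* Suppose that $x_0\le\dots\le x_i$ are admissible, and write $z=x_{k_i}$, $x=x_i$, $x^+=x_{i+1}$. Since $\rho(f'(z))<1$, the vector $x^+$ is defined, $x^+\ge x$, and
$$x^+=f(x)+f'(z)(x^+-x).$$
By (5), $s-x^+\ge f'(z)(s-x^+)$. Hence $x^+\le s$, and (5) also gives $x^+\le f(x^+)$.

It remains to show that $\rho(f'(x^+))<1$. We use the following observation. Let $0\le w\le s$, $w\le f(w)$ and $w_l=s_l$. Then $f_l(w)=f_l(s)$, and since $s>0$, the vectors $w$ and $s$ agree in every variable occurring in $f_l$. They therefore agree at every index reachable from $l$ in the graph of $f'(s)$.

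Suppose that $\rho(f'(x^+))\ge1$. We have $f'(x^+)\le f'(s)$ and $\rho(f'(s))\le1$. So some irreducible diagonal block $J$ in the Frobenius normal form of $f'(s)$ has spectral radius one and equals the corresponding block of $f'(x^+)$. Let $\mathcal C$ be its index set.

If $f_{\mathcal C}$ were affine in the variables of $\mathcal C$, we would have $s_{\mathcal C}=b+Js_{\mathcal C}$ with $b\ge0$, and the left Perron vector of $J$ would give $b=0$. Replacing $s_{\mathcal C}$ by zero would then produce a vector $w$ with $f(w)\le w$, which contradicts $0<s\le w$. Thus some $f_l$ with $l\in\mathcal C$ contains a monomial divisible by the product of two variables with indices $j,j'\in\mathcal C$, possibly equal.

Equality of the $(l,j')$ entries of the two Jacobians forces $x^+_j=s_j$. By the observation, $x^+_l=s_l$. Therefore
$$s_l=x_l^+\le f_l(x)+f_l'(x)(s-x)\le f_l(s)=s_l .$$
The Taylor remainder in the last inequality vanishes, and it is at least a positive multiple of $(s-x)_j(s-x)_{j'}$. Hence $x$ and $s$ agree at an index in $\mathcal C$. By the observation, the $\mathcal C$ block of $f'(x)$ is $J$. This contradicts $\rho(f'(x))<1$. $\square$

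To bound the iterates from below we need only the inequalities

$$0\le x_i\le x_{i+1},\qquad x_{i+1}\ge f(x_i)+f'(x_{k_i})(x_{i+1}-x_i),\qquad 0\le k_i\le i, \tag{7}$$

with $f$ and $f'$ finite at the $x_i$. This will allow us to include rounding errors later. Define

$$\nu_0=1,\qquad \nu_{i+1}=\nu_i+\nu_{k_i}+1 .$$

A Newton–Shamanskii iteration multiplies $\nu_i+1$ by $r+2$. After $k$ such iterations we have

$$\nu_{k(r+1)}=2(r+2)^k-1. \tag{8}$$

**Lemma 3** *Every sequence satisfying (7) has $x_i\ge\sum_{j<\nu_i}c_j$.*

*Proof* Put $P_\nu(t)=\sum_{j<\nu}c_jt^j$ and $P_\nu=P_\nu(1)$. The claim holds for $i=0$. Assume it up to $i$, and let $\nu=\nu_i$ and $\mu=\nu_{k_i}\le\nu$. By (5), $f(x_i)\ge f(P_\nu)+f'(P_\mu)(x_i-P_\nu)$. So (7) gives

$$x_{i+1}\ge f(P_\nu)+f'(P_\mu)(x_{i+1}-P_\nu). \tag{9}$$

For $\nu\le j\le\nu+\mu$, formal Taylor expansion of $s(t)=tf(s(t))$ about $P_\nu(t)$ gives
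$$s(t)=t\big[f(P_\nu(t))+f'(P_\mu(t))(P_j(t)-P_\nu(t))\big]+O(t^{j+1}).$$
The series in brackets has nonnegative coefficients, so its value at $t=1$ is at least $P_{j+1}$. By (9), $x_{i+1}\ge P_j$ therefore implies $x_{i+1}\ge P_{j+1}$. Starting from $x_{i+1}\ge x_i\ge P_\nu$, we arrive at $x_{i+1}\ge P_{\nu+\mu+1}$. $\square$

Neither Lemma 1(a) nor Lemma 3 uses the assumption $s>0$.

## 3 Convergence independent of the coefficients

The following theorem is our main result. Its hypothesis on $\delta$ is always satisfied by $\delta=0$.

**Theorem 2** *Let $0<\varepsilon<1$, and let $0\le\delta<1$ be such that $x=f(x)/(1-\delta)$ has a nonnegative solution. Suppose that a finite or infinite sequence satisfies (7), and that $k_i\ge i_0$ for all $i\ge i_0$. Put*
$$b=\left\lceil\frac{2\ln(1/\varepsilon)}{(\varepsilon+\delta)\,\nu_{i_0}}\right\rceil .$$
*Then $x_i\ge s(1-\varepsilon)$ for all $i\ge i_0+Nb$.*

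*Proof* Write
$$t=1-\varepsilon,\quad \theta=t(1-\delta),\quad \nu=\nu_{i_0},\quad g=tf,\quad y=s(t),\quad \hat s=s\big(1/(1-\delta)\big).$$
Let $d=\hat s-y$ and $e_i=(y-x_i)_+$. Then $d>0$, and the sequence $e_i$ is decreasing with $0\le e_i\le y$. We must show that it reaches zero.

By Lemmas 1 and 3,
$$e_{i_0}\le\sum_{j\ge\nu}c_jt^j,\qquad d=\sum_{j\ge1}c_jt^j(\theta^{-j}-1).$$
Hence $e_i\le\alpha d$ for all $i\ge i_0$, where $\alpha=1/(\theta^{-\nu}-1)$. Define $q$ by
$$\frac1q=1+\frac1{2\alpha}=\frac{1+\theta^{-\nu}}2\ge\theta^{-\nu/2}\ge e^{(\varepsilon+\delta)\nu/2}.$$
The choice of $b$ gives $q^b\le\varepsilon$.

Fix $i\ge i_0$, and put
$$a=e_{k_i},\qquad M=g'(y-a),\qquad \Delta=g'(y)-M\ge0 .$$
We have $d\ge a/\alpha$. Since $g'$ is increasing and convex in the direction $a$,
$$g'(y+\sigma d)\ge g'\big(y+(\sigma/\alpha)a\big)\ge g'(y)+(\sigma/\alpha)\Delta,\qquad 0\le\sigma<1 .$$
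Also $g(y)=y$ and $g(\hat s)=\theta\hat s<\hat s$. It follows that

$$d>g(\hat s)-g(y)=\int_0^1g'(y+\sigma d)\,d\;\mathrm d\sigma\ge Md+q^{-1}\Delta d. \tag{10}$$

In particular, $\rho(M)<1$.

Next, $x_i\ge y-e_i$, $x_{k_i}\ge y-a$ and $x_{i+1}-x_i\ge e_i-e_{i+1}\ge0$. Multiplying (7) by $t$ and using (5), we obtain
$$tx_{i+1}\ge g(y-e_i)+M(e_i-e_{i+1})\ge y-\Delta e_i-Me_{i+1}.$$
Let $\hat e_{i+1}=(y-tx_{i+1})_+$. Since $e_{i+1}\le\hat e_{i+1}$, the last inequality gives $(I-M)\hat e_{i+1}\le\Delta e_i$. Together with (10), this proves for every $\kappa\ge0$ that

$$e_i\le\kappa d\quad\Longrightarrow\quad e_{i+1}\le\hat e_{i+1}\le q\kappa d. \tag{11}$$

Now let $i\ge i_0$ and $e_i\ne0$. Choose $l$ to maximize $(e_i)_l/d_l$, and let $\kappa>0$ be the maximum. Applying (11) $b$ times gives
$$(y-tx_{i+b})_l\le q^b\kappa d_l\le\varepsilon(e_i)_l\le\varepsilon y_l .$$
Since $t=1-\varepsilon$, this says that $(x_{i+b})_l\ge y_l$. So component $l$ is positive in $e_i$ and zero in $e_{i+b}$, and it remains zero afterwards. Every $b$ steps thus remove at least one index from the support of $e_i$, and $e_{i_0+Nb}=0$. $\square$

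**Corollary 1** *Let $x_0$ be admissible, let $0<\varepsilon\le1/2$, and put $\Lambda=2\varepsilon^{-1}\ln(1/\varepsilon)$.*

(a) *Newton's method is $\varepsilon$-accurate after $N+\lceil\log_2\Lambda\rceil$ iterations.*

(b) *Algorithm 1 returns an $\varepsilon$-accurate vector whenever $(r+2)^k\ge\Lambda$.*

(c) *The Newton–Shamanskii method with $r=N-1$ is $\varepsilon$-accurate after $1+\lceil\log_{N+1}\Lambda\rceil$ iterations.*

*Proof* The upper bound in (4) is given by Lemma 2. If $(r+2)^k\ge\Lambda$, then (8) shows that $b=1$ in Theorem 2, with $\delta=0$ and $i_0=k(r+1)$. This proves (b) and (c). The theorem also allows new Jacobians in the last $N$ steps, so the case $r=0$ proves (a). $\square$

Suppose that $f$ is a polynomial map evaluated with $L$ additions and multiplications. Forward differentiation gives $f'$ in $O(NL)$ operations, and a step with a factorized Jacobian costs $O(N^2+L)$. The method in (c) therefore needs

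$$O\left((N^3+NL)\Big(1+\frac{\log(1/\varepsilon)}{\log(N+1)}\Big)\right)$$

arithmetic operations, whatever the coefficients are.

Theorem 2 also gives a forward error bound when the system stays solvable under a small increase of its coefficients. By damping, this yields a backward error bound for every polynomial system.

**Corollary 2** *Let $f$ be a polynomial map of degree at most $p$, where $p\ge1$. For $\delta,\eta\in(0,1)$ put*
$$\Lambda(\delta,\eta)=\frac2\delta\Big(\ln\frac1\eta+N\ln\frac{2p+2}\delta\Big).$$

(a) *Suppose that $x=f(x)/(1-\delta)$ has a nonnegative solution and that $(r+2)^k\ge\Lambda(\delta,\eta)$. Then Algorithm 1, started at an admissible vector, returns $x$ with $(1-\eta)s\le x\le s$.*

(b) *Let $0<\varepsilon<1$ and $(r+2)^k\ge\Lambda(\varepsilon,\varepsilon)$. Apply Algorithm 1 to $(1-\varepsilon)f$, starting at zero. Its result is the exact minimal nonnegative solution of $x=\Theta f(x)$ for a diagonal matrix $\Theta$ with diagonal entries in $[(1-\varepsilon)^2,\,1-\varepsilon]$.*

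*Proof* For (a), take $\varepsilon=\eta(\delta/(2p+2))^N$. Then $b=1$ in Theorem 2, so $x\ge y=s(1-\varepsilon)$. By (5),
$$s-y=f(s)-f(y)+\varepsilon f(y)\le f'(s)(s-y)+\varepsilon s .$$
Let $J=\operatorname{diag}(s)^{-1}f'(s)\operatorname{diag}(s)$. Its row sums are at most $p$, because $f'(s)s\le pf(s)$. Lemma 1(b), applied to $f/(1-\delta)$, gives $\rho(J)\le1-\delta$. So $|\det(I-J)|\ge\delta^N$, and every cofactor of $I-J$ has modulus at most $(1+p)^{N-1}$. Consequently
$$s-y\le\varepsilon(I-f'(s))^{-1}s\le\varepsilon N(1+p)^{N-1}\delta^{-N}s\le\eta s .$$

For (b), let $y=s(1-\varepsilon)$. Part (a) and Lemma 2, applied to $(1-\varepsilon)f$, give
$$(1-\varepsilon)y\le x\le(1-\varepsilon)f(x)\le y .$$
Hence $x=\Theta f(x)$ with $\Theta$ as stated, and $\rho(\Theta f'(x))<1$. The minimal solution $w$ of this system satisfies $0\le x-w\le\Theta f'(x)(x-w)$ by (5). Thus $w=x$. $\square$

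## 4 Rounding errors

In this section $f$ is a polynomial map of degree at most $p$. We use floating-point arithmetic with rounding to nearest and unit roundoff $u$, and we exclude overflow and underflow. For $w\ge0$, the symbol $O(\omega)w$ denotes a vector whose modulus is bounded entrywise by an absolute constant times $\omega w$.

We first need a residual bound for the linear systems. It is relative to each component of the computed solution. Forward substitution is understood to be carried out in the order of elimination.

**Lemma 4** *There is an absolute constant $C_0$ with the following property. Let $M\ge0$ and $b\ge0$ have floating-point entries, and let $\rho(M)\le1-C_0N^2u$. Then Gaussian elimination without pivoting for $(I-M)h=b$ has positive pivots, and the computed solution satisfies*
$$h\ge0,\qquad h=b+Mh+O(N^2u)h .$$

*Proof* Let $G^{(k)}$ and $b^{(k)}$ be the computed reduced matrix and right-hand side, with indices $k,\dots,N$. The matrix $G^{(1)}$ differs from $I-M$ only on the diagonal, and there by at most $u$. As long as the pivots are positive, $G^{(k)}$ has nonpositive off-diagonal entries and diagonal entries at most one, and $b^{(k)}\ge0$.

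At stage $k$ write $g_{ij}$ and $b_i$ for the entries, and put $\mu_i=|g_{ik}|/g_{kk}$. For $i,j>k$, the new entries differ from $g_{ij}+\mu_ig_{kj}$ and $b_i+\mu_ib_k$ by at most

$$4u(|g_{ij}|+\mu_i|g_{kj}|)\quad\text{and}\quad4u(b_i+\mu_ib_k), \tag{12}$$

respectively. Vectors multiplied by $G^{(k)}$ will be restricted to its indices.

For $C_0$ large enough there is $v>0$ with $G^{(1)}v\ge9Nuv$. Suppose that $G^{(k)}v\ge\beta v$ with $\beta>0$. Then the diagonal of $G^{(k)}$ is positive, $|G^{(k)}|v\le2v$, and
$$\mu_i\sum_{j>k}|g_{kj}|v_j\le|g_{ik}|v_k .$$
Exact elimination would preserve the lower bound $\beta v$. So (12) gives $G^{(k+1)}v\ge(\beta-8u)v$. By induction all pivots are positive, and hence $h\ge0$.

Let $z^{(k)}=G^{(k)}h-b^{(k)}$. Back substitution adds only nonnegative terms, so $|z^{(k)}_k|\le O(Nu)g_{kk}h_k$. For $i>k$ put
$$\sigma_i=\big(|G^{(k)}|h+b^{(k)}\big)_i=2g_{ii}h_i-z_i^{(k)}\le2h_i+|z_i^{(k)}| .$$
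Then $\mu_i|z_k^{(k)}|\le O(Nu)\sigma_i$. Moreover $\mu_i(b_k+\sum_{j>k}|g_{kj}|h_j)\le2|g_{ik}|h_k$, so (12) gives
$$z_i^{(k+1)}=z_i^{(k)}+\mu_iz_k^{(k)}+O(u)\sigma_i .$$
Consequently
$$|z_i^{(k)}|\le|z_i^{(k+1)}|+O(Nu)\big(2h_i+|z_i^{(k)}|\big).$$
We start from $|z_i^{(i)}|\le O(Nu)h_i$ and apply this for $k=i-1,\dots,1$. Since $N^2u\le1/C_0$, we obtain $|z_i^{(1)}|\le O(N^2u)h_i$. $\square$

Guo [9] suggested setting tiny negative entries of the computed correction to zero. We do this to the residual instead, and we damp the system slightly.

**Theorem 3** *There is an absolute constant $C_1$ with the following property. Let $f$ be a polynomial map of degree at most $p$, let $0<\varepsilon\le1/2$, and put $g=(1-\varepsilon/2)f$. Suppose that $g$ and $g'$ are evaluated at nonnegative vectors with entrywise relative error at most $\chi u$.*

*Apply Algorithm 1 to $g$ in floating-point arithmetic, with $x_0=0$ and $(r+2)^k\ge8\varepsilon^{-1}\ln(4/\varepsilon)$. Set negative entries of each computed residual to zero, and solve the linear systems as in Lemma 4. If the number of steps $T$ satisfies*
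$$C_1T(N^2+p+\chi)u\le\varepsilon,$$
*then the algorithm does not break down, and the computed result satisfies $s(1-\varepsilon)\le x_T\le s$.*

*Proof* Put $\omega=(N^2+p+\chi)u$ and $E(x)=(x-g(x))_+$. Suppose that $0=x_0\le\dots\le x_i\le s$ have been computed. Write $x=x_i$, $z=x_{k_i}$ and $x^+=x_{i+1}$.

By Lemma 1, the computed Jacobian $M$ satisfies
$$\rho(M)\le(1+\chi u)(1-\varepsilon/2)\le1-\varepsilon/4 .$$
So Lemma 4 applies. The right-hand side $b$ and the computed correction $h\ge0$ satisfy
$$b=(g(x)-x)_++O(\chi u)g(x),\qquad h=b+Mh+O(N^2u)h .$$
Rounding is monotone, so $x^+\ge x$. Also $x^+=x+h+O(u)(x+h)$.

These relations show that $h$, $g(x)$ and $g'(z)h$ are all $O(1)x^+$. In addition, $g'(z)x\le g'(x)x\le pg(x)$. Hence
$$Mh=g'(z)(x^+-x)+O\big((p+\chi)u\big)x^+ .$$
Let $\ell=g(x)+g'(z)(x^+-x)$. Since $x+(g(x)-x)_+=g(x)+E(x)$, we obtain

$$|x^+-\ell-E(x)|\le C_2\omega x^+ \tag{13}$$

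with an absolute constant $C_2$.

By (5), $\ell\le g(x^+)$. So (13) gives $E(x^+)\le E(x)+C_2\omega x^+$, and by induction $E(x_i)\le iC_2\omega x_i$. For $C_1\ge4C_2$, (13) now yields

$$(1-\varepsilon/4)\ell\le x^+\le\ell/(1-\varepsilon/4). \tag{14}$$

Put $\tau=(1-\varepsilon/2)/(1-\varepsilon/4)<1$. The upper bound in (14), together with (5), gives
$$x^+\le\tau\big[f(x)+f'(z)(x^+-x)\big]\le s+\tau f'(z)(x^+-s).$$
Since $\rho(\tau f'(z))<1$, it follows that $x^+\le s$. This completes the induction.

The lower bound in (14) says that the computed sequence satisfies (7) for the map $(1-\varepsilon/4)g$. We apply Theorem 2 to this map, with $\delta=0$ and with $\varepsilon/4$ in place of $\varepsilon$. The result is
$$x_T\ge s\big((1-\varepsilon/4)^2(1-\varepsilon/2)\big)\ge s(1-\varepsilon).\qquad\square$$

If each component of $f$ is a sum of at most $L$ monomials, then no subtraction occurs in evaluating $g$ and $g'$. We may take $\chi=O(L+p)$, and this includes rounding the coefficients. A significand of $O(\log(TNLp/\varepsilon))$ bits is therefore sufficient for all coefficients.

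Take $r=0$ or $r=N-1$, let the coefficients be rational, and store floating-point exponents as binary integers. Each operation at most doubles the largest exponent in modulus, up to an additive term of the order of the significand length. So all exponents have polynomially many bits. It follows that a floating-point vector satisfying (4) can be computed on a Turing machine in time polynomial in the input length and $\log(1/\varepsilon)$.

## 5 The Riccati equation

For the MARE (2), the iteration (6) is the modified Newton method of [9]. With $X_0=0$ it is well defined, increasing and bounded above by $S$ [9, Theorem 3], even if $S$ has zero entries. We show that the last phase of Algorithm 1, which has $mn$ steps, is not needed here.

Let $S(\tau)$ be the minimal solution of (2) with $B$ replaced by $\tau B$, where $0\le\tau\le1$. Then $S(t^2)=ts(t)$. The coefficients $c_j$ of even index vanish, and
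$$S(\tau)=\sum_{l\ge1}S_l\tau^l,\qquad S_l=c_{2l-1}\ge0 .$$
In particular $S(t)\ge s(t)$, so any $X$ with $S(1-\varepsilon)\le X\le S$ is $\varepsilon$-accurate.

We need the steepest increase property of phase-type densities. It was conjectured by O'Cinneide [15] and proved by Yao [21]; see also [12].

**Theorem 4** *If $\varphi$ is the density of a phase-type distribution with $n$ phases, then $\varphi(x)/x^{n-1}$ is nonincreasing for $x>0$.*

The same conclusion holds for $\varphi(x)=a^Te^{-xU}b$, where $a,b\ge0$ and $U$ is a nonsingular $M$-matrix of order $n$. Indeed, for $b>0$ the similarity by $\operatorname{diag}(U^{-1}b)$ exhibits $\varphi$ as a multiple of a phase-type density with $n$ phases. The case $b\ge0$ follows by continuity.

Entrywise perturbation bounds with data-dependent constants are given in [20]. We need a bound whose constant depends only on $m$ and $n$.

**Lemma 5** *For every MARE and $0<\tau<1$,*
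$$\tau(1-\tau)S'(\tau)\le cS(\tau),\qquad c=2\pi e\,mn^2(m+n)\le2.6\,(m+n)^4 .$$

*Proof* Let $K_\tau$ be the matrix (3) with $\tau B$ in place of $B$. It is a nonsingular $M$-matrix. In this proof we write $S=S(\tau)$, $U=D-CS$ and $W=A-SC$. By Theorem 1, $U$ and $W$ are nonsingular $M$-matrices. Differentiating the equation gives $WS'+S'U=B$. Fix $i$ and $j$. Then

$$\tau S'_{ij}=\int_0^\infty g(x)\,\mathrm dx,\qquad g(x)=\tau\big(e^{-xW}Be^{-xU}\big)_{ij}. \tag{15}$$

Let $h(x)$ be column $j$ of $\begin{bmatrix}I\\S\end{bmatrix}e^{-xU}$, let $\phi(x)$ be row $i$ of $e^{-xW}[\,S\ \ I\,]$, and let $J=\operatorname{diag}(I_n,-I_m)$. Both $h$ and $\phi$ are nonnegative and decay exponentially. The Riccati equation gives
$$K_\tau h+Jh'=0,\qquad \phi K_\tau=\phi'J .$$
With $\psi_b(x)=\tau(e^{-xW}B)_{ib}$ we have $g=\sum_{b=1}^n\psi_bh_b$.

We first prove that for $1\le b\le n$ and $\lambda>0$,

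$$\lambda\int_{\{h_b\ge\lambda\}}\psi_b(x)\,\mathrm dx\le\frac{S_{ij}}{1-\tau}. \tag{16}$$

The argument is the usual truncation of a harmonic function by a supersolution. Choose $v>0$ with $Kv\ge0$, scaled so that $v_b=\tau\lambda$. Then $K_\tau v\ge0$, and
$$(K_\tau v)_{n+a}\ge(1-\tau)B_{ab}v_b,\qquad 1\le a\le m .$$
Put $w=\min(h,v)$ entrywise, and $\zeta=K_\tau w+Jw'$. Each $h_l$ is analytic and tends to zero, so $h_l=v_l$ at only finitely many points. Elsewhere there are two cases.

If $h_l<v_l$, then
$$\zeta_l=\big(K_\tau(w-h)\big)_l=\sum_{l'\ne l}|(K_\tau)_{ll'}|\,(h_{l'}-v_{l'})_+ .$$
If $h_l>v_l$, then $\zeta_l=(K_\tau w)_l\ge(K_\tau v)_l$.

Thus $\zeta\ge0$. Wherever $h_b\ge\lambda$, both cases give $\zeta_{n+a}\ge\tau(1-\tau)\lambda B_{ab}$. On the other hand $\phi\zeta=(\phi Jw)'$, and so
$$\int_0^\infty\phi\zeta\,\mathrm dx=-\phi(0)Jw(0)\le w_{n+i}(0)\le S_{ij}.$$
This proves (16).

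Next let $x>0$ and $\theta=1-1/(m+n)$. By Theorem 4, on the interval $[\theta x,x]$ we have $h_b\ge\theta^{n-1}h_b(x)$ and $\psi_b\ge\theta^{m-1}\psi_b(x)$. For each $b$ with $h_b(x)>0$, take $\lambda=\theta^{n-1}h_b(x)$ in (16). Using $\theta^{m+n-2}\ge1/e$ and summing over $b$, we get
$$0\le xg(x)\le Q,\qquad Q=\frac{e\,n(m+n)S_{ij}}{1-\tau}.$$

Finally we use a Hankel operator, as in model reduction [7]. Let $\Gamma$ be the integral operator on $L^2(0,\infty)$ with kernel $g(x+y)$. Its kernel is at most $Q/(x+y)$, so Hilbert's inequality gives $\|\Gamma\|\le\pi Q$. By (15), $g(x+y)$ is a sum of $mn$ products of a function of $x$ and a function of $y$. Hence $\Gamma$ has rank at most $mn$, and
$$\frac12\int_0^\infty g(x)\,\mathrm dx=\int_0^\infty g(2x)\,\mathrm dx=\operatorname{trace}\Gamma\le mn\pi Q .$$
In view of (15), this is the required inequality. The numerical bound on $c$ follows from $mn^2\le4(m+n)^3/27$. $\square$

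**Theorem 5** *Let $X^{(k)}$ be the result of $k$ Newton–Shamanskii iterations with parameter $r\ge0$ for an MARE, started at zero. If $0<\varepsilon\le1/2$ and*
$$(r+2)^k\ge\frac{6(m+n)^4+2\ln(1/\varepsilon)}{\varepsilon},$$
*then $S(1-\varepsilon)\le X^{(k)}\le S$.*

*Proof* Let $P=(r+2)^k$, $\tau=1-\varepsilon$ and $\tau_1=1-\varepsilon/2$. Integrating the inequality of Lemma 5 gives
$$S(\tau_1)\le(2\tau_1/\tau)^cS(\tau)\le3^cS(\tau).$$
Since $\tau/\tau_1\le e^{-\varepsilon/2}$ and $c\ln3\le3(m+n)^4$,
$$\sum_{l\ge P}S_l\tau^l\le(\tau/\tau_1)^PS(\tau_1)\le e^{-\varepsilon P/2}\,3^cS(\tau)\le\varepsilon S(\tau).$$
By Lemma 3 and (8),
$$X^{(k)}\ge\sum_{l<P}S_l\ge\tau^{-1}\sum_{l<P}S_l\tau^l\ge\tau^{-1}(1-\varepsilon)S(\tau)=S(\tau).\qquad\square$$

The theorem includes the critical case. For $m=n=100$ and $\varepsilon=2^{-53}$, it shows that in exact arithmetic no MARE requires more than 87 Newton iterations, or more than 44 iterations of the modified Chebyshev method of [9], which has $r=2$.

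## 6 Examples

The following examples show how far the bounds can be improved. In the first three, the unknowns are denoted by $\xi_l$ and the iteration starts at zero.

*Example 1* Let $\xi_1=1$ and $\xi_l=\xi_{l-1}^2$ for $2\le l\le N$. For any choice of the $k_i$, induction gives $(x_i)_l=0$ for $l>i$. Since $s(1-\varepsilon)>0$, at least $N$ steps are needed to reach (4). In particular, Newton's method evaluates and factorizes $N$ Jacobians. By continuity, for fixed $\varepsilon$ it still does so when small positive linear terms are added to make the Jacobian dense.

*Example 2* For $\xi_1=(1+\xi_1^2)/2$, the Newton iterates are $1-2^{-i}$, while $s(1-\varepsilon)\ge1-\sqrt{2\varepsilon}$. So (4) requires $i\ge\frac12\log_2(1/(2\varepsilon))$. Together with Example 1 and Corollary 1, this shows that the worst-case number of Newton iterations lies between
$$\max\Big\{N,\ \tfrac12\log_2\tfrac1{2\varepsilon}\Big\}\quad\text{and}\quad N+\log_2\tfrac1\varepsilon+\log_2\ln\tfrac1\varepsilon+2 .$$

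Now add the equation $\xi_2=\beta+(1-\beta)\xi_1\xi_2$ with $0<\beta<1$. The minimal solution is $(1,1)^T$, and $x_i\le f(x_i)$ gives $(x_i)_2\le\beta2^i$. As $\beta\to0$, the number of iterations needed for forward error $1/2$ tends to infinity. So (4) cannot be replaced by a forward error bound in Corollary 1.

*Example 3* Suppose that at most $F$ Jacobians are used in $T$ steps. Put $\beta=1/(30T)$ and consider
$$\xi_0=1,\qquad \xi_l=\beta+(1-\beta)\xi_{l-1}\xi_l,\quad 1\le l\le F .$$
All components of $s$ equal one. We show that $x_T$ can be $\varepsilon$-accurate only if

$$\varepsilon\ge\tfrac12(90T)^{-F}, \tag{17}$$

however the $k_i$ are chosen.

Let $0=j_1<j_2<\cdots$ be the values taken by the $k_i$, and set the remaining numbers $j_l$, up to $j_{F+1}$, equal to $T$. We claim that $(x_{j_{l+1}})_l\le1/2$ for $0\le l\le F$. This is clear for $l=0$. Assume it for $l-1$, and let $i<j_{l+1}$. Then $k_i\le j_l$, so $(x_{k_i})_{l-1}\le1/2$. Component $l$ of the residual is at most $\beta$. Hence $h=x_{i+1}-x_i$ satisfies $h_l\le\beta+(x_i)_lh_{l-1}+h_l/2$, which gives
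$$(x_{i+1})_l\le(1+2h_{l-1})(x_i)_l+2\beta .$$
The increments $h_{l-1}$ sum to at most one over all steps. Therefore $(x_{j_{l+1}})_l\le2\beta Te^2<1/2$, and the claim follows. In particular $(x_T)_F\le1/2$.

On the other hand, the numbers $w_l=1-s(1-\varepsilon)_l$ satisfy $w_0=\varepsilon$ and
$$1-w_l\ge\frac{(1-\varepsilon)\beta}{\beta+\varepsilon+w_{l-1}} .$$
Thus $w_l\le\varepsilon+(\varepsilon+w_{l-1})/\beta$, and by induction $w_F\le(3/\beta)^F\varepsilon$. Since (4) requires $w_F\ge1/2$, we obtain (17).

Conversely, consider any system (1) and let $T\ge FN$. Perform $F-1$ Newton–Shamanskii iterations with $r+1=\lfloor T/F\rfloor$, and use the last Jacobian for the remaining steps. In Theorem 2 we then have $\nu_{i_0}\ge(T/F)^{F-1}$, and enough steps remain for any $b\le\lfloor T/(FN)\rfloor$. So $x_T$ is $\varepsilon$-accurate whenever
$$\varepsilon/\ln(1/\varepsilon)\ge4N(F/T)^F .$$
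For fixed $N>F$, the best accuracy that (6) can guarantee with $F$ factorizations and $T$ steps is therefore of order $T^{-F}$, up to a factor $\log T$.

*Example 4* Theorem 5 has no counterpart for the doubling algorithm of [11]. Take $A=D=\operatorname{diag}(1,a)$ with $a>1$, $B=I$ and $C=0$. With Cayley parameter $\gamma\ge a$, the doubling iterates satisfy
$$(H_k)_{11}=\Big(1-\Big(\frac{\gamma-1}{\gamma+1}\Big)^{2^{k+1}}\Big)S_{11}.$$
Here $S(1-\varepsilon)=(1-\varepsilon)S$. By Bernoulli's inequality, even $H_k\ge S(1/2)$ requires $k\ge\log_2a-3$.

## 7 Conclusions

When the error in each component is compared with the effect of a relative perturbation $\varepsilon$ of the data, the worst-case number of Newton iterations for a monotone system is $\Theta(N+\log(1/\varepsilon))$. The $N$ steps in this bound can all use the same Jacobian. This gives a global, worst-case reason for reusing factorizations, in addition to the local efficiency indices of [9]. For polynomial systems the guarantee survives rounding errors, and for MAREs the dependence on the dimension is logarithmic.

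Two questions remain open here. For Newton's method, the constants multiplying $\log_2(1/\varepsilon)$ in our upper and lower bounds differ by a factor of two. Also, Theorem 3 concerns Gaussian elimination on the $N\times N$ Jacobian, and it does not cover the Schur-based Sylvester solvers normally used for MAREs.
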